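# A Short Proof of Almost Sure Gradient Convergence for Stochastic Gradient Mean-Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Mean-Shift (SG-MS) is an online mode-seeking algorithm due to Yuan and Li. Their main convergence result states that the gradient of the expected kernel density estimate tends to zero almost surely along the iterates. We give a short, self-contained proof from part of their assumptions: a twice continuously differentiable objective, weights between two positive constants, and a bounded update term. The proof rests on one Taylor expansion and the tangent inequality for the cube. It uses no martingale convergence theorem and no level-crossing argument. The same method covers the Gaussian kernel with independent samples from any fixed density, where the weights need not be bounded away from zero.

## 1. Introduction

Clustering and image segmentation are often carried out by locating the modes of a kernel density estimate (KDE) [5][6]. For a kernel profile $k$ and a symmetric positive definite bandwidth matrix $\mathbf\Sigma$, the KDE built from samples of a density $f$ on $\mathbb R^d$ has expectation $f_k=F/C_k$, where $C_k>0$ is a normalization constant and

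$$F(\mathbf y)=\int k(M^2(\mathbf y,\mathbf x))f(\mathbf x)\,d\mathbf x,\qquad M^2(\mathbf y,\mathbf x)=(\mathbf y-\mathbf x)^T\mathbf\Sigma^{-1}(\mathbf y-\mathbf x). \tag{1}$$

Mean-Shift (MS) seeks a mode by repeatedly averaging the whole data set with weights given by $g=-k'$. The SG-MS algorithm of Yuan and Li [16] instead adds one sample at a time to a running average $\mathbf y_n$. Their main result [16, Proposition 1] is that $\nabla f_k(\mathbf y_n)\to\mathbf 0$ almost surely, under the smoothness and boundedness assumptions discussed in Section 2.3.1.

They obtain it by citing Bottou's gradient convergence theorem [3][4]. The proof of that theorem applies quasi-martingale convergence three times: to confine the iterates, to the objective, and to the squared gradient norm. Bertsekas and Tsitsiklis [2] avoid confinement when the gradient is globally Lipschitz, and Orabona [12] simplified their proof considerably. His argument combines martingale convergence of the accumulated noise with a deterministic lemma that rules out oscillation. Martingale convergence also enters the later treatments [8][11][15].

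The simplest related argument we know is that of Li and Orabona [9, Theorem 1]. It concerns Lipschitz smooth objectives, bounded noise and learning rates determined by past samples. It first shows that a weighted series of squared gradient norms converges. It then cites a lemma on slowly varying sequences [1, Proposition 2][10, Lemma A.5], which is usually proved by cutting the sequence into excursions between two levels.

We keep the first half of that argument and replace the second by the inequality $a^3-b^3\le 3a^2(a-b)$. This is a discrete, one-sided form of a device from control theory, where one differentiates a power of a function to show that the function vanishes at infinity; see Tao [13] and Farkas and Wegner [7]. We have not seen it used for stochastic gradient methods. Confinement becomes immediate, because the assumptions force the data to be bounded and, as is familiar for MS, averages stay in the convex hull of the data. The proof also accounts for the dependence of the learning rate on the current sample, which the appeal to [4] in [16] does not address.

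Section 2 recalls the algorithm, proves its convergence and compares the method with earlier ones. Section 3 treats the Gaussian kernel, and Section 4 concludes.

## 2. Stochastic Gradient Mean-Shift

Throughout, $\mathbf x_1,\mathbf x_2,\dots$ are independent samples with density $f$, and $\mathcal X$ is the support of their distribution. The profile $k$ is differentiable. Finitely many corners may also be allowed, since for each $\mathbf y$ a sample meets one with probability zero.

### 2.1. Algorithm

From a fixed query point $\mathbf y_0$, SG-MS computes for $n=1,2,\dots$

$$w_n=g(M^2(\mathbf y_{n-1},\mathbf x_n)),\qquad S_n=\sum_{s=1}^n w_s,\qquad \mathbf y_n=\frac1{S_n}\sum_{s=1}^n w_s\mathbf x_s. \tag{2}$$

### 2.2. Relation to Stochastic Gradient Optimization

Put $\eta_n=1/(2S_n)$ and

$$H(\mathbf x,\mathbf y)=\nabla_{\mathbf y}k(M^2(\mathbf y,\mathbf x))=2g(M^2(\mathbf y,\mathbf x))\,\mathbf\Sigma^{-1}(\mathbf x-\mathbf y). \tag{3}$$

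By (2), $S_{n+1}(\mathbf y_{n+1}-\mathbf y_n)=w_{n+1}(\mathbf x_{n+1}-\mathbf y_n)$. Thus, for $n\ge1$,

$$\mathbf y_{n+1}-\mathbf y_n=\eta_{n+1}\mathbf\Sigma H(\mathbf x_{n+1},\mathbf y_n),\qquad \eta_n-\eta_{n+1}=2w_{n+1}\eta_n\eta_{n+1}. \tag{4}$$

The rate $\eta_{n+1}$ depends on $\mathbf x_{n+1}$, which can bias the step. The second identity lets us replace it by $\eta_n$. Replacements of this kind are standard for adaptive learning rates [14].

### 2.3. Approximation Analysis

#### 2.3.1 Preliminaries

We use three assumptions.

- **(A1)** The function $f_k$ is twice continuously differentiable.
- **(A2)** There are constants $0<L_1\le L_2$ such that, almost surely, $L_1\le w_n\le L_2$ for all $n$.
- **(A3)** There are a point $\mathbf y^*$ and a constant $K_0$ such that $\|H(\mathbf x,\mathbf y^*)\|\le K_0$ for all $\mathbf x$.

Each is implied by an assumption of [16, Section 2.3.1]. That paper requires three continuous derivatives in place of (A1). Assumption (A2) is the bound [16, (4)] on $g$, used only at the arguments that the algorithm evaluates. Assumption (A3) is [16, (7)] at the single point $\mathbf y^*$. We do not need the moment condition [16, (5)], the inward gradient condition [16, (6)], or an upper bound on $f_k$.

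Since $H$ depends only on $\mathbf x-\mathbf y$, (A3) gives $\|H\|\le K_0$ everywhere. By dominated convergence we may differentiate (1) under the integral:

$$\mathbf E\,H(\mathbf x_1,\mathbf y)=\nabla F(\mathbf y). \tag{5}$$

#### 2.3.2 Almost Sure Convergence

We begin with an inequality for real sequences.

**Lemma 1** *If $a_n\ge0$ and $\liminf a_n=0$, then for every $n$*

$$a_n^3\le3\sum_{s\ge n}a_s^2\,|a_{s+1}-a_s|.$$

*Proof.* The cube is convex on $[0,\infty)$, so $a_s^3-a_{s+1}^3\le3a_s^2(a_s-a_{s+1})$. Sum over $n\le s<m$ and let $m\to\infty$ along a subsequence on which $a_m\to0$. ∎

**Proposition 1** *Under (A1)–(A3), the SG-MS iterates satisfy $\nabla f_k(\mathbf y_n)\to\mathbf 0$ almost surely.*

*Proof.* By (3), almost surely

$$\|\mathbf x_1-\mathbf y_0\|=\frac{\|\mathbf\Sigma H(\mathbf x_1,\mathbf y_0)\|}{2w_1}\le\frac{\|\mathbf\Sigma\|K_0}{2L_1}. \tag{6}$$

So $\mathcal X$ has a compact convex hull. By (2), this hull contains every $\mathbf y_n$ with $n\ge1$. On the hull, (A1) makes $F$ bounded and $\nabla F$ bounded and Lipschitz. All constants below are therefore deterministic.

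By (A2) and (4), $\mathbf y_{n+1}-\mathbf y_n=O(1/n)$ and $\eta_n-\eta_{n+1}=O(1/n^2)$. Taylor's formula then gives

$$F(\mathbf y_{n+1})-F(\mathbf y_n)=\eta_n\nabla F(\mathbf y_n)^T\mathbf\Sigma H(\mathbf x_{n+1},\mathbf y_n)+O(1/n^2). \tag{7}$$

Put $a_n=\|\mathbf\Sigma^{1/2}\nabla F(\mathbf y_n)\|$. The sample $\mathbf x_{n+1}$ is independent of $(\eta_n,\mathbf y_n)$, so by (5) the first term on the right has expectation $\mathbf E[\eta_na_n^2]$. Take expectations in (7) and sum over $n$. The left side telescopes and stays bounded, so $\mathbf E\sum_n\eta_na_n^2<\infty$. As $\eta_n\ge1/(2L_2n)$, almost surely

$$\sum_n\frac{a_n^2}{n}<\infty,$$

and in particular $\liminf a_n=0$. Since $\nabla F$ is Lipschitz on the hull, $|a_{n+1}-a_n|\le C/n$ for a constant $C$. Lemma 1 now gives

$$a_n^3\le3C\sum_{s\ge n}\frac{a_s^2}{s}\longrightarrow0.\qquad∎$$

*Remark.* The bounds on $g$ in [16] are imposed on an unspecified domain of interest, and the assumptions admit a second reading. In it, (A3) is required only for $\mathbf x\in\mathcal X$, while $L_1\le g(M^2(\mathbf y,\mathbf x))\le L_2$ holds for all $\mathbf x\in\mathcal X$ and all $\mathbf y$ in an open convex set containing $\mathcal X$, $\mathbf y_0$ and $\mathbf y^*$. The proof covers this reading too. The estimate (6), with $\mathbf y^*$ in place of $\mathbf y_0$ and the corresponding weight in place of $w_1$, shows that $\mathcal X$ is bounded. Then (3) bounds $H$ for $\mathbf x\in\mathcal X$ and $\mathbf y$ near the hull. This gives (5) on the hull, and the rest is unchanged.

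#### 2.3.3 On General Stochastic Gradient Ascent

The gain from Lemma 1 does not depend on bounded steps. To allow a direct comparison with earlier proofs, we apply it to the following standard form of the theorem of [2], in which the noise may be unbounded. Here Lemma 1 replaces both the martingale convergence step and the oscillation lemma of [12].

**Proposition 2** *Let $\Phi:\mathbb R^d\to\mathbb R$ be bounded above with $L$-Lipschitz gradient. Let $\mathbf z_{n+1}=\mathbf z_n+\gamma_n\mathbf h_n$, where $\mathbf z_1$ and $\gamma_n>0$ are deterministic, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Put $u_n=\|\nabla\Phi(\mathbf z_n)\|$, and write $\mathbf E_n$ for expectation given $\mathbf h_1,\dots,\mathbf h_{n-1}$. If $\mathbf E_n\mathbf h_n=\nabla\Phi(\mathbf z_n)$ and $\mathbf E_n\|\mathbf h_n\|^2\le A(1+u_n^2)$ for a constant $A$, then $u_n\to0$ almost surely.*

*Proof.* By induction each $\mathbf z_n$ is square integrable, so the expectations below are finite. Taylor's formula gives

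$$\mathbf E\,\Phi(\mathbf z_{n+1})-\mathbf E\,\Phi(\mathbf z_n)\ge\gamma_n\mathbf Eu_n^2-\tfrac12LA\gamma_n^2(1+\mathbf Eu_n^2).$$

Since $LA\gamma_n\le1$ for large $n$, summing yields $\sum\gamma_n\mathbf Eu_n^2<\infty$. Hence $\liminf u_n=0$ almost surely.

Put $a_n=\min(u_n,1)$. Then $|a_{n+1}-a_n|\le L\gamma_n\|\mathbf h_n\|$ and $\mathbf E_n\|\mathbf h_n\|\le\sqrt A\,(1+u_n)$. As $a_n^2(1+u_n)\le2u_n^2$,

$$\mathbf E\sum_na_n^2|a_{n+1}-a_n|\le2L\sqrt A\sum_n\gamma_n\mathbf Eu_n^2<\infty.$$

The series in Lemma 1 therefore converges almost surely. Its tails tend to zero, and so do $a_n$ and $u_n$. ∎

## 3. Application to the Gaussian Kernel

The clustering experiments of [16] use the profile $k(t)=e^{-t}$. For this kernel, (A2) fails whenever $\mathcal X$ is unbounded. The proof of Proposition 1 still works, because the errors in (7) can be summed by telescoping.

**Proposition 3** *Let $k(t)=e^{-t}$ and let the samples be independent with any common density $f$. Then, from any query point, the SG-MS iterates satisfy $\nabla f_k(\mathbf y_n)\to\mathbf 0$ almost surely.*

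*Proof.* The function $e^{-M^2(\mathbf y,\mathbf x)}$ and its first two derivatives in $\mathbf y$ are uniformly bounded. Hence (5) holds, $H$, $F$ and $\nabla F$ are bounded, and $\nabla F$ is Lipschitz on all of $\mathbb R^d$.

Condition on $\mathbf x_1$, so that $\eta_1$ is a finite constant. The numbers $\delta_n=\eta_n-\eta_{n+1}$ are positive and have sum at most $\eta_1$. Since $te^{-t}\le1$, we have $w_{n+1}\|\mathbf x_{n+1}-\mathbf y_n\|^2\le\|\mathbf\Sigma\|$. By (3) and (4),

$$\|\mathbf y_{n+1}-\mathbf y_n\|^2=4\eta_{n+1}^2w_{n+1}^2\|\mathbf x_{n+1}-\mathbf y_n\|^2\le2\|\mathbf\Sigma\|\,\delta_n.$$

Thus (7) holds with $O(\delta_n)$ in place of $O(1/n^2)$. With $a_n=\|\mathbf\Sigma^{1/2}\nabla F(\mathbf y_n)\|$, taking expectations and summing gives $\sum\eta_na_n^2<\infty$ almost surely, as before.

All weights are at most $1$, so $\eta_n\ge1/(2n)$ and $\liminf a_n=0$. By (4), $|a_{n+1}-a_n|\le C\eta_n$ for a constant $C$. Lemma 1 gives $a_n^3\le3C\sum_{s\ge n}\eta_sa_s^2\to0$. This holds almost surely for every value of $\mathbf x_1$, which proves the claim. ∎

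## 4. Conclusion and Future Work

We have proved the almost sure gradient convergence theorem of Yuan and Li from (A1)–(A3), which are a part of their assumptions. Averaging confines the iterates, a Taylor expansion makes the weighted squared gradients summable, and the tail of that series bounds the cubed gradient norm. For the Gaussian kernel, the lower bound on the weights can be dropped.

Like the original theorem, these results concern the gradient and do not assert that the iterates converge to a mode. The separate statements in [16] on convergence speed and regret are not treated here. A natural next question is whether an equally elementary argument gives convergence of the iterates for the Gaussian kernel.
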